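\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\eps}{\epsilon}

\title{Near-optimal polynomial-time learners under poisoning attacks:\\ functions of halfspaces over all log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Learning from poisoned data is well understood when the learner has an oracle for empirical risk minimization. Without one, error proportional to the amount of corruption has been achieved only in special cases, such as linear separators through the origin.

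We give an oracle-free learner for \emph{every} function of $k$ halfspaces and \emph{every} log-concave distribution over $\R^d$. For fixed $k$ and $\alpha>0$ it runs in time polynomial in $d$ and $1/\eps$, and its error is at most $(1+\alpha)(\opt+3\eta)+\eps$. Here $\opt$ is the error of the best such function and $\eta$ is the fraction of poisoned examples. If the adversary may alter instances as well as labels, the learner also uses clean unlabeled data.

In particular, there is a polynomial-time approximation scheme for agnostically learning general halfspaces, intersections of halfspaces, multiclass linear classifiers and constant-size ReLU classifiers under any log-concave marginal. To our knowledge, even a constant factor was open for one general halfspace, and an approximation scheme was open for two halfspaces under the Gaussian.
\end{abstract}

\section{Introduction}
{\bf Overview:}
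Balcan, Blum, Hanneke and Sharma [BBHS22] determined which predictions can be trusted after a training set has been poisoned. Their general learners call an ERM oracle, which is NP-hard to implement for most classes of interest. Their one oracle-free learner builds on [ABL17] and handles a single separator through the mean of a log-concave distribution. It depends on first finding, in polynomial time, a classifier whose error is proportional to the corruption. We show that this basic step is possible far more generally, in four respects at once.
\begin{itemize}
\item {\em The class:} The target is any function of $k$ halfspaces with arbitrary offsets, and may have several labels.
\item {\em The distribution:} The marginal is any log-concave distribution. It need not be symmetric, isotropic or a product.
\item {\em The error:} The factor multiplying $\opt$ is arbitrarily close to $1$, and the factor multiplying $\eta$ is arbitrarily close to $3$. Neither depends on $k$ or $d$.
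\item {\em The running time:} It is polynomial in both $d$ and $1/\eps$, so the guarantee is useful when $\opt$ and $\eta$ are polynomially small.
\end{itemize}

\noindent{\bf Our Results:}
The learner grows a decision tree whose nodes test halfspaces. Each leaf is convex, so the distribution on it is again log-concave. The main work is to find a useful test at a leaf.
\begin{itemize}
\item It suffices to find a halfspace on which one minority label is over- or under-represented by a constant amount, whenever the best function beats the plurality label (Theorems \ref{thm:main} and \ref{thm:node}).
\item If the label is common in the leaf, the difference between its cumulants and those of the leaf essentially lives in a subspace of dimension $(\log\log d)^{O(1)}$, which we can search exhaustively (Theorem \ref{thm:common}).
\item If the label is rare, that subspace can have dimension $\mathrm{polylog}(d/\eps)$, which is too large to search. We filter the data around a log-concave component. We then write the unknown direction as a sum of three nearly independent parts: one that we can find, one that is Gaussian, and one that carries no information about the label. The first part must then give a useful test (Theorem \ref{thm:rare}).
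\end{itemize}
Our guarantee concerns overall error. We do not provide the per-point certificates of [BBHS22]. Their lower bound rules these out as soon as the class can change the target on an arbitrarily thin slab.

\subsection*{Related Work}
\noindent{\bf One halfspace.}
For halfspaces through the origin under isotropic log-concave marginals, [ABL17] obtain error $O(\opt)+\eps$, and $O(\eta)+\eps$ under malicious noise. Daniely [Dan15] obtains $(1+\alpha)\opt+\eps$ for the uniform distribution on the sphere. Constant factors for halfspaces with an offset are known under the Gaussian [DKS18a, DKTZ22]; see [HJ26] for a recent account. Near-linear error was recently obtained on the hypercube [Cube26].

\smallskip\noindent{\bf Several halfspaces.}
Polynomial regression gives $\opt+\eps$ under log-concave marginals, but the exponent of $d$ grows with $1/\eps$ [KKM13]. Under the Gaussian, [DKS18a] learn intersections with error polynomial in $\eta$, and [DIKZ25] obtain constant factors for some multi-index classes in time exponential in $1/\eps$. See also [TV26] for proper learning. Noise-free intersections under log-concave marginals are treated in [KLT09, Vem10]. Without distributional assumptions, the known bound for noise-free functions of halfspaces is subexponential [APS26]. Optimal robust error given an ERM oracle is studied in [Bla26, KSTV26].

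\smallskip\noindent{\bf Techniques.}
The square-root potential for trees is from [KM99], and agnostic boosting by partition refinement appears in [KMV08]. Our filter follows [DKK+16], and its branching step follows the multifilters of [DKS18b, DKK20]. Poincar\'e inequalities are used to control polynomial moments in [KS17, LL22]. Growing a subspace from moment tensors appears in [DIKZ25]. Random Gaussian contractions are a standard tool in tensor decomposition [MSS16].

\section{Formal Setup}
\noindent{\bf Setup.}
Let $\cD$ be a distribution over $\R^d\times\cY$, where $|\cY|\le k$ and the marginal $\cD_X$ has a log-concave density. Let $\cH_k$ consist of the functions $f(x)=F(h_1(x),\dots,h_k(x))$, where the $h_i$ are halfspaces and $F:\{0,1\}^k\to\cY$ is arbitrary. Such an $f$ is constant on each of at most $2^k$ convex \emph{cells}. Write $\err(h)=\Pr_{\cD}[h(x)\ne y]$ and $\opt=\inf_{f\in\cH_k}\err(f)$. Running times count arithmetic operations.

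\smallskip\noindent{\bf Adversary.}
A sample $S\sim\cD^n$ is drawn. The adversary sees it and replaces up to $\eta n$ examples of its choice by arbitrary ones [BEK02]. The examples it leaves alone are \emph{clean}. The learner receives the result, together with an uncorrupted sample from $\cD_X$. It knows neither $\eta$ nor $\opt$.

\smallskip
Constants, including those in $O(\cdot)$, depend only on $k$ and the accuracy parameter $\alpha\le1/2$. We put $\ell=3+\log(d/\eps)$, and note that $\exp((\log\ell)^{O(1)})=O(d/\eps)$. The covariance of a distribution $\rho$ is $\Sigma_\rho$, and $\Pi_U$ is the orthogonal projection onto $U$.

\begin{definition}
A log-concave distribution $\mu$ is {\bf well-positioned} if its mean has norm at most $1$ and $\frac12I\preceq\Sigma_\mu\preceq2I$.
\end{definition}

\begin{fact}\label{fact}
Let $\lambda$ be log-concave on $\R^m$, and let $P\neq0$ be a polynomial of degree at most $j$. There is an absolute constant $C$ such that the following hold.
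\begin{enumerate}
\item[(a)] {\rm[LV07]} Marginals of $\lambda$ and restrictions to convex sets are log-concave. If $m=1$ and the variance is $\sigma^2$, the density is at most $1/\sigma$, and deviations of $t\sigma$ from the mean have probability at most $e^{1-t}$.
\item[(b)] {\rm[CW01]} $\|P\|_q\le(Cq)^j\|P\|_1$ for $q\ge1$, and $\lambda(|P|\le t\|P\|_1)\le Cj\,t^{1/j}$.
\item[(c)] {\rm[Kla23]} $\Var_\lambda P\le C\log(m+2)\,\|\Sigma_\lambda\|\,\E_\lambda|\nabla P|^2$.
\end{enumerate}
\end{fact}

\section{Near-Optimal Learners from Halfspace Trees}

\begin{theorem}\label{thm:main}
Fix $k\ge2$ and $\alpha>0$. There is a learner whose sample sizes and running time are polynomial in $d$, $1/\eps$ and $\log(1/\delta)$, and which with probability $1-\delta$ outputs a halfspace decision tree $h$ of depth $O(\log(1/\eps))$ with
\[\err(h)\le(1+\alpha)(\opt+3\eta)+\eps .\]
\end{theorem}

\begin{corollary}
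If the adversary changes only labels, the same holds without separate unlabeled data. In particular, $\cH_k$ is agnostically learnable to error $(1+\alpha)\opt+\eps$ in polynomial time under every log-concave marginal.
\end{corollary}

The corollary follows by using the training instances as the unlabeled sample. The proof of the theorem does not need the two samples to be independent.

\begin{remark}
Multiclass linear classifiers, and ReLU classifiers with a bounded number of neurons, belong to $\cH_k$ for a bounded $k$. For statistical query algorithms the exponent of $d$ must grow with $1/\alpha$, already for one Gaussian halfspace [DKPZ21].
\end{remark}

\noindent{\bf The tree.}
Every example starts with weight $1/n$, and weights only decrease. For a leaf $L$, let $m_L=\cD_X(L)$, let $e_c$ be the weight in $L$ with label $c$, let $b$ be a heaviest label, and let $e=\sum_{c\ne b}e_c$. The leaf predicts $b$. Fix $f\in\cH_k$. For a cell $K$ of $f$, let $m_K=\cD_X(L\cap K)$, and let $g_c(K)$ be the weight of the clean examples in $L\cap K$ with label $c$. Put
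\[a=\frac{\alpha}{k(2^k+4)} .\]
Below we choose a depth $t_0=O(\log(1/\eps))$ and set $\eps_1=\eps2^{-t_0}$.

\smallskip\noindent{\bf Sampling.}
Let $D_0$ be a constant bounding the degree of every polynomial used below. Let $\zeta_0$ be an inverse polynomial in $d/\eps$, as small as we need. Consider the intersections of $t_0+k$ halfspaces with one polynomial threshold set of degree $D_0$. They have VC dimension polynomial in $d/\eps$. We may therefore assume that both $S$ and the unlabeled sample estimate the probabilities of all these sets within $\zeta_0$, for $S$ also jointly with any set of labels.

In coordinates where $\cD_X$ is isotropic, Fact \ref{fact}(a) shows that a leaf with $m_L\ge\eps_1/2$ has covariance eigenvalues between $\eps_1^{O(1)}$ and $\eps_1^{-O(1)}$. It also shows that, with probability $1-\delta$, all $N$ unlabeled points have norm $O(\sqrt d\log(dN/\delta))$. Integrating over thresholds, the unlabeled sample therefore gives the moments of order at most $D_0$ of every such leaf to any inverse polynomial accuracy. So at a leaf we can change coordinates to make $\mu=\cD_X|_L$ well-positioned. We write as if the moments of $\mu$ were known exactly. They enter only through inequalities with inverse polynomial slack, so the estimates suffice.

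\begin{theorem}\label{thm:node}
There are a constant $\beta>0$ and a polynomial-time procedure with the following property. Let $L$ be a leaf with $m_L\ge\eps_1/2$, let $c$ be a label with $e_c\ge a\eps_1$, and let $\nu$ be the normalized weighted distribution of the examples in $L$ with label $c$. The procedure does one of three things.
\begin{itemize}
\item {\bf Split:} It returns a halfspace $H$ with $|\nu(H)-\mu(H)|\ge\beta/2$.
\item {\bf Clean:} It removes weight at least $\beta e_c$ from these examples. At most an $\alpha$ fraction of the removed weight is clean.
\item {\bf Stop:} In this case every cell $K$ of $f$ satisfies $g_c(K)\le(e_c/m_L+a)m_K+ae_c$.
\end{itemize}
Its failure probability can be made $\delta'$ at a cost polynomial in $\log(1/\delta')$.
\end{theorem}

We prove this in Sections \ref{sec:tools}--\ref{sec:rare}, and first deduce the main theorem.

\begin{proof}[Proof of Theorem \ref{thm:main}]
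The learner works for $t_0$ rounds, starting from one active leaf. In each round it treats every active leaf as follows. If $e$ or the estimate of $m_L$ is below $\eps_1$, the leaf is retired as \emph{small}. Otherwise the learner runs Theorem \ref{thm:node} on each label $c\ne b$ with $e_c\ge ae$. If every run stops, the leaf is retired as \emph{finished}. If not, the learner carries out one of the splits or cleanings.

Let $\Phi(L)=\sum_{c\ne b}\sqrt{e_cm_L}$. Then $\sqrt{em_L}\le\Phi(L)\le\sqrt{kem_L}$, and choosing $b$ to be heaviest minimizes $\Phi(L)$. A split multiplies the term of label $c$, summed over the two children, by
\[\sqrt{\nu(H)\mu(H)}+\sqrt{\nu(H^c)\mu(H^c)}\le\sqrt{1-\beta^2/4}\le1-\beta^2/8 .\]
By Cauchy--Schwarz it increases no other term. A cleaning multiplies the term of $c$ by at most $\sqrt{1-\beta}\le1-\beta^2/8$. This term is at least $\sqrt{a/k}\,\Phi(L)$. So in each round the total potential of the active leaves shrinks by a factor $1-\sqrt{a/k}\,\beta^2/8$. It starts at most $\sqrt k$, so it is at most $\eps$ after $t_0=O(\log(1/\eps))$ rounds. There are at most $2^{t_0}$ leaves, so the running time is polynomial.

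For a final leaf $L$, let $r_L$ be the weight that the examples of $S$ in $L$ have lost, to the adversary or to cleaning. Let $o_L$ be the remaining weight of poisoned examples in $L$. Then $\sum o_L\le\eta$. The clean weight $x$ lost to cleaning satisfies $x\le\alpha(x+\eta)$, so $\sum r_L\le(1+2\alpha)\eta$. Write $\err_L$ for the part of the error incurred in $L$. We have
\[\err_L(h)\le\min\{m_L,\ e+r_L+\zeta_0\},\qquad e\le\err_L(h)+o_L+\zeta_0 .\]
Hence a small leaf has $\err_L(h)\le2\eps_1+r_L+\zeta_0$, and an active leaf has $\err_L(h)\le\Phi(L)+r_L+\zeta_0$.

Now let $L$ be finished. Every label $c\ne b$ satisfies $g_c(K)\le(e_c/m_L+a)m_K+ae$; for the skipped labels this is because $e_c<ae$. Let $K$ be a cell on which $f=c\ne b$, and let $r_K$ be the part of $r_L$ lying in $K$. On $L\cap K$, the error of $h$ exceeds that of $f$ by
\begin{align*}
\cD(L\cap K,\,y=c)+\cD(L\cap K,\,y\ne b)-m_K
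&\le g_c(K)+\sum_{c'\ne b}g_{c'}(K)-m_K+2r_K+2\zeta_0\\
&\le m_K\Big[\frac{e_c+e}{m_L}-1+ka\Big]+kae+2r_K+2\zeta_0 .
\end{align*}
If $e<m_L/4$, the bracket is negative. Otherwise $ka\le4kae/m_L$. Also $e_c+e\le e_b+e\le m_L+o_L+\zeta_0$. In both cases the bracket is at most $(o_L+\zeta_0+4kae)/m_L$. Summing over the cells gives
\[\err_L(h)\le\err_L(f)+2r_L+o_L+\alpha e+O(\zeta_0).\]
Summing over all leaves gives $(1-\alpha)\err(h)\le\err(f)+(3+5\alpha)\eta+O(\eps)$. Choose $f$ within $\eps$ of $\opt$ and rescale $\alpha$, $\eps$ and $\delta$.
\end{proof}

\section{Cumulants and Filtering}\label{sec:tools}
From now on we fix $L,c,\mu,\nu$ as in Theorem \ref{thm:node}. We say that a direction $v$ \emph{splits} if the estimated Kolmogorov distance between the laws of $v\cdot x$ under $\nu$ and $\mu$ exceeds $3\beta/4$. The estimate is accurate to $\beta/4$. So a direction that splits gives the outcome Split, and a direction that does not has distance at most $\beta$.

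\subsection{Cumulants}
Let $\kappa^\rho_j$ be the $j$th cumulant tensor of $\rho$. Then $\kappa_j^\rho(w^j):=\kappa_j^\rho(w,\dots,w)$ is the $j$th cumulant of $w\cdot x$. Besides the Frobenius norm we use the \emph{slice norm} $\sup_{|u|=1}\|T(u,\cdot,\dots,\cdot)\|_F$.

Flatten a tensor $T$ into a matrix whose columns are indexed by the last slot. Let $\Top(T,\theta)$ be the span of the right singular vectors with singular value above $\theta$. Then
\begin{equation}\label{eq:top}
\dim\Top(T,\theta)\le\|T\|_F^2/\theta^2,\qquad |T(u_1,\dots,u_{j-1},z)|\le\theta|z|\prod_i|u_i|\quad\text{for }z\perp\Top(T,\theta).
\end{equation}

The Appell polynomials of $\rho$ are defined by the formal identity
\[\frac{e^{t\cdot x}}{\E_\rho e^{t\cdot x}}=\sum_{j\ge0}\frac{\langle H_j^\rho(x),t^{\otimes j}\rangle}{j!}.\]
For a symmetric $j$-tensor $T$ put $H_T^\rho=\langle H^\rho_j,T\rangle$. If $T$ is a tensor on a subspace $U$, this polynomial depends only on $\Pi_Ux$. Let $\Lambda_j(\rho,U)$ be the maximum of $\E_\rho(H^\rho_T)^2$ over such $T$ with $\|T\|_F=1$. It is the top eigenvalue of an explicit matrix, and $\Lambda_0=1$.

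\begin{lemma}\label{lem:appell}
Let $j\ge1$. Below, $T$ ranges over symmetric tensors on $U$ with $\|T\|_F=1$.
\begin{enumerate}
\item[(a)] If $T$ has order $j$, then $\E_\rho H^\rho_T=0$ and $\E_\rho|\nabla H_T^\rho|^2\le j^2\Lambda_{j-1}(\rho,U)$.
\item[(b)] The slice norm of $\kappa^\rho_{j+1}|_U$ is at most $(\|\Sigma_\rho\|\Lambda_j(\rho,U))^{1/2}$.
\item[(c)] If $Z\ge1$ and $|\E_{\rho'}H_T^\rho|\le Z$ for all $T$ of order at most $j$, then $\|(\kappa_j^{\rho'}-\kappa_j^\rho)|_U\|_F\le C_jZ^j$.
\item[(d)] $\Lambda_j(\mu,U)\le C_j\log^j(\dim U+2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taking expectations in the defining identity gives $\E_\rho H_T^\rho=0$. Differentiating it in $x$ gives $\partial_iH_T^\rho=jH^\rho_{T(e_i,\cdot)}$. Since $\sum_i\|T(e_i,\cdot)\|_F^2=1$, part (a) follows.

Multiplying the identity by $u\cdot x$ and taking expectations gives the derivative of $\log\E_\rho e^{t\cdot x}$ along $u$. Hence $\E_\rho[(u\cdot x)H^\rho_T]=\langle\kappa^\rho_{j+1}(u,\cdot),T\rangle$, and (b) follows by Cauchy--Schwarz.

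The expectation of the identity under $\rho'$ is $\exp\sum_j(\kappa_j^{\rho'}-\kappa_j^\rho)(t^j)/j!$. Taking logarithms expresses $\kappa_j^{\rho'}-\kappa^\rho_j$ as a fixed combination of symmetrized products of at most $j$ of the tensors $\E_{\rho'}H_i^\rho$, $i\le j$. This gives (c).

Part (d) follows by induction from (a) and Fact \ref{fact}(c), applied to the marginal of $\mu$ on $U$.
\end{proof}

\subsection{Filtering}
Our procedures maintain a measure $\omega\le\nu$, with mass $|\omega|$ and normalization $\rho=\omega/|\omega|$. We write $\Delta_j=\kappa_j^\rho-\kappa^\mu_j$. Initially $\omega$ is $\nu$ restricted to $|x|\le M$, where $M$ is a large polynomial in $d/\eps$. To \emph{filter with} a polynomial $P\ge0$ means to multiply $\omega$ by $1-P/\max P$, the maximum being over the support of $\omega$. This deletes a point, so it happens at most $n$ times.

\begin{definition}
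Let $\gamma$ be the restriction of $\nu$ to some of its examples, and let $\lambda$ be log-concave. We say that $\gamma$ is {\bf $(A,\lambda)$-dominated} if $\gamma(E)\le A\lambda(E)+\zeta$ for every polynomial threshold set $E$ of degree at most $D_0$, where $\zeta=\zeta_0/(a\eps_1)$. We write $\gamma_\omega$ for the restriction of $\omega$ to the same examples.
\end{definition}

Every polynomial that we filter with or integrate against $\gamma_\omega$ is bounded by $(dM)^{O(1)}$ on the ball $|x|\le M$. We take $\zeta_0$ so small that this bound is at most $1/\zeta$.

\begin{lemma}\label{lem:filter}
Let $\gamma$ be $(A,\lambda)$-dominated, and let $P\ge0$ have degree at most $D_0$.
\begin{enumerate}
\item[(a)] If $P\le1/\zeta$ on the ball, then $\int P\,d\gamma_\omega\le A\,\E_\lambda P+1$. Suppose also that $\E_\lambda P\le\tau$ with $\tau\ge1$, and that $\int P\,d\omega\ge(A+1)\tau/\xi$. Then at most a $\xi$ fraction of the mass removed by filtering with $P$ comes from $\gamma$.
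\item[(b)] If $\gamma(P\le\tau)\ge a/4$, then $\E_\lambda P\le C\tau$. In particular, if $|\gamma_\omega|\ge a/2$, then $\E_\lambda P\le C'\,\E_\rho P$. Here $C,C'$ depend only on $a$, $A$ and the degree of $P$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), integrate the bound $\gamma_\omega(P>t)\le A\lambda(P>t)+\zeta$ over $0\le t\le1/\zeta$. Filtering removes mass $\int P\,d\omega/\max P$, of which $\int P\,d\gamma_\omega/\max P$ comes from $\gamma$.

For (b), domination gives $\lambda(P\le\tau)\ge a/(8A)$, and Fact \ref{fact}(b) then bounds $\E_\lambda P/\tau$. For the last claim take $\tau=(4/a)\E_\rho P$ and use Markov's inequality.
\end{proof}

\section{Leaves with a Common Label}
\begin{theorem}\label{thm:common}
Let $p>0$ be a constant and suppose that $e_c\ge p\,m_L$. Then Theorem \ref{thm:node} holds for every sufficiently small constant $\beta$.
\end{theorem}
\begin{proof}
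The clean part $\gamma$ of $\nu$ is $(1/p,\mu)$-dominated. Take $r,\theta_0$ from Lemma \ref{lem:fool} with accuracy $a/2$, and put $\theta=\theta_0/(3r+1)$. Let $\Gamma$ be a large constant that does not depend on $\beta$.

To \emph{test} a subspace $U$, look for a unit symmetric tensor $T$ on $U$, of order $j\le r$, with $\E_\rho(H_T^\mu)^2>\Gamma\log^j(\dim U+2)$. If there is one, filter with $(H_T^\mu)^2$. The procedure performs the following steps, and starts again whenever $\omega$ changes.
\begin{enumerate}
\item If $|\omega|\le1-\beta$, replace the weights by those of $\omega$ and return Clean.
\item Test $\R^d$. Put $V=\sum_{j\le r}\Top(\Delta_j,\theta)$ and test $V$.
\item Put $W=\sum_{j\le r}\Top(\Delta_j|_V,\theta)\subseteq V$. Take a net of the unit ball of $W$ with mesh $\theta/(1+\max_j\|\Delta_j|_V\|_F)$.
\item For each $v$ in the net, return Split if $v$ splits, and filter with $(v\cdot x)^{2r}$ if $\E_\rho(v\cdot x)^{2r}>\Gamma$.
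\item Return Stop.
\end{enumerate}
Once the tests are passed, Lemma \ref{lem:appell}(c) and \eqref{eq:top} give $\dim V\le\ell^{O(1)}$. They then give $\|\Delta_j|_V\|_F,\ \dim W\le(\log\ell)^{O(1)}$. So the net has polynomial size.

By Lemmas \ref{lem:appell}(d) and \ref{lem:filter}(a) and Fact \ref{fact}(b), for large $\Gamma$ at most an $\alpha/2$ fraction of the filtered mass is clean. The initial truncation removes clean mass at most $3d/(pM^2)+\zeta\le\alpha\beta/2$. So the outcome Clean is valid.

Suppose the procedure stops. Then $\rho$ and $\nu$ are within $\beta$ in total variation. For $v$ in the net, the laws of $v\cdot x$ under $\rho$ and $\mu$ are within $2\beta$ in Kolmogorov distance and have bounded moments of order $2r$. For small $\beta$ this gives $|\Delta_j(v^j)|\le\theta$ for all $j\le r$.

Now let $w$ be any unit vector. Replace it, one slot at a time, by $\Pi_Vw$, then by $\Pi_Ww$, and then by a nearest net point. Each of the three replacements changes $\Delta_j(w^j)$ by at most $j\theta$. So $|\Delta_j(w^j)|\le\theta_0$. Lemma \ref{lem:fool} gives $\nu(K)\le\mu(K)+a/2+\beta\le\mu(K)+a$ for every cell $K$. Multiplying by $e_c$ gives the inequality required for Stop.
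\end{proof}

\section{Leaves with a Rare Label}\label{sec:rare}
\begin{theorem}\label{thm:rare}
There is a constant $p>0$ such that, when $e_c\le2p\,m_L$, Theorem \ref{thm:node} holds for every sufficiently small constant $\beta$.
\end{theorem}
Together with Theorem \ref{thm:common}, this proves Theorem \ref{thm:node}. The overlap of the two ranges lets us choose between them using an estimate of $m_L$.

\subsection{Finding the non-Gaussian part of an unknown direction}
\begin{lemma}\label{lem:search}
Let $s$ be a constant and $0<\theta\le1\le\sigma$. We are given a constant number of symmetric tensors on $\R^m$, each of order at most $s$ and slice norm at most $\sigma$. In time $m^{O(1)}\exp((\sigma\log(2m)/\theta)^{O(1)})\log(1/\delta')$ we can list vectors of norm at most $2$ with the following property. For any fixed $w$ with $|w|\le1$, with probability $1-\delta'$ some listed $v$ is such that $u=w-v$ has $|u|\le1$ and
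\begin{equation}\label{eq:search}
|\kappa(v^i,u^{j-i})|\le\theta\qquad\text{for each given $\kappa$ of order $j$ and each $0\le i<j$, except $(i,j)=(0,2)$.}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $|u|\le1$ and that \eqref{eq:search} fails for some $\kappa$ and $i$, which we guess at random. We show how to find, knowing only $v$, a subspace $F$ with $\dim F=O(\sigma^2/\theta^2)$ and $|\Pi_Fu|=\Omega(\theta^2/\sigma^2)$.

If $i\ge1$ or $j=1$, the tensor $T=\kappa(v^i,\cdot,\dots,\cdot)$ has $\|T\|_F\le2^s\sigma$. Take $F=\Top(T,\theta/2)$. By \eqref{eq:top}, $\theta<|T(u^{j-i})|\le\|T\|_F|\Pi_Fu|+\theta/2$, as needed.

Otherwise $i=0$ and $j\ge3$. Then $|u|\ge\theta/\sigma$, and $\hat u=u/|u|$ has $|\kappa(\hat u^j)|>\theta$. Draw a tensor $G$ of order $j-2$ with independent standard Gaussian entries, and form the symmetric matrix $\kappa(G,\cdot,\cdot)=\sum_JG_J\kappa_J$. The norm of $\sum_J\kappa_J^2$ is the squared slice norm of $\kappa$. The Gaussian series bound $\E\|\sum_JG_J\kappa_J\|\le(2\|\sum_J\kappa_J^2\|\log 2m)^{1/2}$ [Tro15] therefore gives $\E\|\kappa(G,\cdot,\cdot)\|\le\sigma\sqrt{2\log2m}$.

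Write $G=g\,\hat u^{\otimes(j-2)}+G'$, where $g\sim N(0,1)$ is independent of $G'$. By Jensen's inequality the same bound holds for $G'$. So with probability $\exp(-O(\sigma^2\log(2m)/\theta^2))$ we have both
\[\|\kappa(G',\cdot,\cdot)\|\le2\sigma\sqrt{2\log2m}\qquad\text{and}\qquad g\ge16\sigma\sqrt{2\log2m}/\theta .\]
On this event, $X=\kappa(G,\cdot,\cdot)/g$ is within $\theta/8$ in operator norm of $\kappa(\hat u^{j-2},\cdot,\cdot)$, which has Frobenius norm at most $\sigma$. Let $F$ be spanned by the $\lceil64\sigma^2/\theta^2\rceil$ eigenvectors of $\kappa(G,\cdot,\cdot)$ with the largest absolute eigenvalues, or by all of them if there are fewer. The other eigenvalues of $X$ are at most $\theta/4$ in absolute value. Hence
\[7\theta/8\le|\hat u^\top X\hat u|\le2\sigma|\Pi_F\hat u|^2+\theta/4,\]
and again $|\Pi_Fu|=\Omega(\theta^2/\sigma^2)$.

In both cases, choose a random vector $y$ from an orthonormal basis of $F$, with a random sign. With probability at least $1/(2\dim F)$ it has $y\cdot u\ge\tau$, for some fixed $\tau=\Omega(\theta^3/\sigma^3)$. Replacing $v$ by $v+\tau y$ then lowers $|u|^2$ by at least $\tau^2$.

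Start from $v=0$, make $\lceil1/\tau^2\rceil$ such random moves, and list every $v$ visited that has norm at most $2$. With probability $\exp(-(\sigma\log(2m)/\theta)^{O(1)})$, all moves succeed until \eqref{eq:search} holds. Repetition gives the lemma.
\end{proof}

\subsection{The procedure}
The procedure has several branches. It returns Split if some branch finds a direction that splits, and Stop otherwise. To \emph{inspect} a direction is to check whether it splits. The constants $C_0,D,s,C_1,\Gamma$ are fixed in the analysis. So are $B=(\log\ell)^{O(1)}$ and $\theta=c_0B^{-s}$, where $c_0$ is a small constant.

To \emph{regularize} a subspace $U$, put $\Lambda=\Gamma\log(\dim U+2)$ and find the least $j\le s$ with $\Lambda_j(\rho,U)>\Lambda^j$. If there is none, do nothing. Otherwise let $P=H_T^\rho$ attain the maximum, and let $\varrho=(\Lambda^j/\sqrt\Gamma)^{1/2}$.
\begin{itemize}
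\item If some interval of length $\varrho$ contains the values of $P$ on all but mass $a/8$ of $\omega$, filter with $(P-t)^2$, where $t$ is its midpoint.
\item If not, branch over the points $x_0$ in the support of $\omega$. In the branch of $x_0$, delete all $x$ with $|P(x)-P(x_0)|>\varrho/2$.
\end{itemize}
Each branch performs the following steps, and starts again whenever $\omega$ changes.
\begin{enumerate}
\item Inspect a bottom eigenvector of $\Sigma_\rho$ and a top unit eigenvector $v$ of $\E_\rho xx^\top$. If $\E_\rho(v\cdot x)^2>C_0$, filter with $(v\cdot x)^2$.
\item Regularize $\R^d$. Then regularize $U=\sum_{j\le s}\Top(\Delta_j,1)$.
\item Put $V_0=\sum_{j\le s}\Top(\Delta_j,\theta)$ and $I=\lceil B^2/\theta^2\rceil$. For $i<I$, let $V_{i+1}$ be the sum of $V_i$ and the spaces $\Top(T,\theta)$, where $T$ is $\kappa_j^\rho$ or $\kappa_j^\mu$ with its first slot restricted to $V_i$, and $2\le j\le s$. Regularize $V_I$.
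\item For each $i<I$, apply Lemma \ref{lem:search} to the tensors $\kappa_j^\rho|_{V_i}$ and $\kappa_j^\mu|_{V_i}$, $j\le s$. Inspect each listed $v$, and filter with $(v\cdot x)^{2D}$ if $\E_\rho(v\cdot x)^{2D}>C_1$.
\end{enumerate}
A branch ends when it completes all four steps without changing $\omega$. It is abandoned if $|\omega|<a/2$ or if a bound in Lemma \ref{lem:bounds} fails. Each branching deletes mass more than $a/8$, so there are at most $n^{8/a}$ branches. The bounds in Lemma \ref{lem:bounds} make every step polynomial.

\subsection{Analysis}
Suppose that some cell $K$ violates the inequality required for Stop, so that $g_c(K)>ae_c$ and $g_c(K)>am_K$. Suppose also that no inspected direction splits. We will derive a contradiction.

Let $\gamma$ be the clean part of $\nu$ in $K$, and let $\lambda=\mu|_K$, which is log-concave. Since $m_K<e_c/a$, the measure $\gamma$ is $(A,\lambda)$-dominated with $A=1/a$. Also
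\[|\gamma|\ge a,\qquad a^2\eps_1/2\le\mu(K)\le2p/a .\]
We take $\beta\le a/16$.

\begin{lemma}\label{lem:keep}
There are $C_0$ depending only on $a$, $C_1$ depending only on $a,D$, and $\Gamma$ depending only on $a,s$, such that some branch has $|\gamma_\omega|\ge a/2$ throughout.
\end{lemma}
\begin{proof}
The initial truncation removes at most $3Ad/(M^2\mu(K))+\zeta\le a/8$ from $\gamma$. We show that, as long as $|\gamma_\omega|\ge a/2$, every filtering satisfies Lemma \ref{lem:filter}(a) with $\xi=a/8$, and every branching has a branch in which $\gamma$ loses at most $a^2/64$. The total loss is then at most $3a/8$.

Let $v$ be a unit direction that does not split. Then $\nu((v\cdot x)^2>24/a)\le a/8+2\beta\le a/4$. By Lemma \ref{lem:filter}(b), $\E_\lambda(v\cdot x)^2$ is bounded in terms of $a$. By Fact \ref{fact}(b), $\E_\lambda(v\cdot x)^{2D}$ is bounded in terms of $a$ and $D$. So the filterings in Steps 1 and 4 are as claimed when $C_0$ and $C_1$ are large.

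Consider a regularization. Step 1 has been passed, so Lemma \ref{lem:filter}(b) gives $\|\Sigma_\lambda\|=O(1)$. By the minimality of $j$ and Lemmas \ref{lem:appell}(a) and \ref{lem:filter}(b), $\E_\lambda|\nabla P|^2=O(\Lambda^{j-1})$. Fact \ref{fact}(c) on $U$ now gives
\[\Var_\lambda P=O(\Lambda^j/\Gamma)=O(\varrho^2/\sqrt\Gamma),\]
where the implied constants do not depend on $\Gamma$. For large $\Gamma$, Chebyshev's inequality and domination give
\[\gamma(|P-\E_\lambda P|>\varrho/4)\le a^2/64 .\]

In the branching case, some $x_0$ in the support of $\gamma_\omega$ has $|P(x_0)-\E_\lambda P|\le\varrho/4$, and its branch loses at most $a^2/64$. In the filtering case, the interval carries mass at least $3a/8$ of $\gamma_\omega$, so $|t-\E_\lambda P|\le\varrho$. Thus $\E_\lambda(P-t)^2\le2\varrho^2$, whereas
\[\int(P-t)^2d\omega\ge\frac a2\Var_\rho P\ge\frac a2\sqrt\Gamma\varrho^2 .\]
Since $\varrho\ge1$, Lemma \ref{lem:filter}(a) applies for large $\Gamma$.
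\end{proof}

\begin{lemma}\label{lem:bounds}
On that branch, for all $j\le s$ and $\kappa_j\in\{\kappa_j^\rho,\kappa_j^\mu\}$, the following hold.
\begin{enumerate}
\item[(a)] Once $\R^d$ passes regularization, $\|\Delta_j\|_F$ and the slice norm of $\kappa_j$ are at most $\ell^{O(1)}$.
\item[(b)] Once $U$ passes, $|\kappa_j(u_1,\dots,u_j)|\le B$ for all unit vectors $u_1,\dots,u_j\in\R^d$, for a suitable $B=(\log\ell)^{O(1)}$.
\item[(c)] Once $V_I$ passes, $\log\dim V_I$ and the slice norm of $\kappa_j|_{V_I}$ are at most $(\log\ell)^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The slice norms are bounded by Lemma \ref{lem:appell}(b,d), and by Step 1 when $j=1$. To bound $\Delta_j$ we compare both $\rho$ and $\mu$ with $\gamma'=\gamma_\omega/|\gamma_\omega|$. Let $T$ be a unit symmetric tensor of order at most $s$. Since $\gamma'\le(2/a)\rho$, we have $\E_{\gamma'}(H_T^\rho)^2\le\ell^{O(1)}$.

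Next put $q=2+\log(1/\mu(K))=O(\ell)$. H\"older's inequality, Fact \ref{fact}(b) and Lemma \ref{lem:appell}(d) give
\[\E_\lambda(H_T^\mu)^2\le\mu(K)^{-1/q}\|H_T^\mu\|_{L^{2q}(\mu)}^2\le\ell^{O(1)} .\]
By Lemma \ref{lem:filter}(a), also $\E_{\gamma'}(H_T^\mu)^2\le\ell^{O(1)}$. Lemma \ref{lem:appell}(c) now bounds $\kappa_j^{\gamma'}-\kappa_j^\rho$ and $\kappa_j^{\gamma'}-\kappa_j^\mu$ in Frobenius norm, and hence bounds $\Delta_j$.

(b) By Fact \ref{fact}(b) and polarization, $\kappa^\mu_j$ is $O(1)$ on unit vectors. By (a), $\dim U\le\ell^{O(1)}$. So $\kappa_j^\rho|_U$, and hence $\Delta_j|_U$, is at most $(\log\ell)^{O(1)}$ on unit vectors. By \eqref{eq:top}, projecting all arguments onto $U$ changes $\Delta_j$ by at most $j$. Finally $\kappa_j^\rho=\kappa_j^\mu+\Delta_j$.

(c) By (a), $\dim V_0\le\ell^{O(1)}$, and a tensor with its first slot restricted to $V_i$ has squared Frobenius norm at most $\ell^{O(1)}\dim V_i$. So $\dim V_{i+1}\le\ell^{O(1)}\dim V_i$. Since $I=(\log\ell)^{O(1)}$, the bound on the dimension follows. Now apply Lemma \ref{lem:appell}(b,d).
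\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
The branch of Lemma \ref{lem:keep} is never abandoned. Let $\rho$ be its final distribution. Then $\rho\le(2/a)\nu$, $\rho(K)\ge a/2$, and $\E_\rho xx^\top\preceq C_0I$.

\smallskip\noindent{\em Comparing Gaussians.}
We claim that $\Sigma_\rho\succeq(a/64)^2I$. Otherwise, along the bottom eigenvector, Chebyshev's inequality gives an interval of length $2\sqrt2\,a/64$ with $\nu$-mass at least $a/4$. Its $\mu$-mass is at most $a/16$, so that direction would split.

Hence, for every $u\ne0$, the ratio $\Var_\rho(u\cdot x)/\Var_\mu(u\cdot x)$ lies between $(a/64)^2/2$ and $2C_0$. Let $G_\rho$ and $G_\mu$ be centered Gaussians with these two variances, and put $h=\lceil4C_0\rceil$. Their density ratio has bounded norm in $L^{h/(h-1)}(G_\mu)$, because $h$ is at least twice the ratio of the variances. By H\"older's inequality there is $C_2$, depending only on $a$, such that
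\begin{equation}\label{eq:holder}
\E\,\phi(G_\rho)\le C_2\big(\E\,\phi(G_\mu)^h\big)^{1/h}\qquad\text{for every }\phi\ge0 .
\end{equation}
This also holds for $u=0$.

\smallskip\noindent{\em A test polynomial.}
Put $R=(4kC_0/a)^{1/2}$ and $\delta_2=a^2/(64C_2)$. Lemma \ref{lem:poly} gives constants $\delta_1$ and $D$ for $(R,h,\delta_2)$. Lemma \ref{lem:slab} gives $\delta_0$ for $(k,R,\delta_1)$. We set $s=hD$ and $p=a\delta_0/2$.

Let $E$ be the span of the normals of the halfspaces of $f$. Since $\mu(K)\le\delta_0$, Lemma \ref{lem:slab} applied in $E$ gives a unit vector $w\in E$ and an interval $J\subseteq[-R,R]$. They do not depend on $\rho$, they satisfy $\mu(w\cdot x\in J)\le\delta_1$, and $w\cdot x\in J$ whenever $x\in K$ and $|\Pi_Ex|\le R$. Markov's inequality gives $\rho(|\Pi_Ex|>R)\le a/4$, so $\rho(w\cdot x\in J)\ge a/4$. Lemma \ref{lem:poly} now gives a polynomial $Q\ge0$, of degree at most $D$ and with bounded coefficients, such that
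\begin{equation}\label{eq:test}
\E_\rho Q(w\cdot x)\ge a/4,\qquad\E_\mu Q(w\cdot x)^h\le\delta_2^h .
\end{equation}

\smallskip\noindent{\em Decomposing $w$.}
The vectors $\Pi_{V_{i+1}}w-\Pi_{V_i}w$ are orthogonal, so for some $i<I$ this vector has norm at most $\theta/B$. Apply the guarantee of Lemma \ref{lem:search} to $\Pi_{V_i}w$. By a union bound over the at most $n+1$ passes, we may assume that it holds. We obtain
\[w=v+u+z,\qquad v,u\in V_i,\quad z\perp V_i,\]
where $v$ is listed, $|v|\le2$, $|u|,|z|\le1$, and \eqref{eq:search} holds.

Expand $\kappa_j(w^j)$ multilinearly, for $\kappa_j\in\{\kappa_j^\rho,\kappa_j^\mu\}$ and $j\le s$.
\begin{itemize}
\item Terms containing $u$ but not $z$ are at most $\theta$ by \eqref{eq:search}, except for $\kappa_2(u,u)$.
\item Terms containing $z$ and one of $v,u$ are $O(\theta)$. To see this, put $v$ or $u$ in the first slot and $z$ in the last. The part of this $z$ in $V_{i+1}$ contributes $O(B\cdot\theta/B)$ by Lemma \ref{lem:bounds}(b). The rest contributes $O(\theta)$ by \eqref{eq:top}.
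\item Since $z\perp V_0$, we have $|\kappa_j^\rho(z^j)-\kappa_j^\mu(z^j)|\le\theta$.
\end{itemize}
Let $X_\rho$ and $X_\mu$ have the laws of $v\cdot x$ under $\rho$ and $\mu$. Let $Z$ have the law of $z\cdot x$ under $\mu$, and let $G_\rho,G_\mu$ be the Gaussians for $u$. Take all of these to be independent. We have shown that, up to order $s$ and within $O(\theta)$,
\[\text{$w\cdot x$ has the cumulants of }\ X_\rho+G_\rho+Z\ \text{ under $\rho$, and of }\ X_\mu+G_\mu+Z\ \text{ under $\mu$.}\]
All these cumulants are $O(B)$. So the moments of order at most $s$ agree within $O(\theta B^{s-1})=O(c_0)$. For small $c_0$, \eqref{eq:test} therefore gives
\begin{equation}\label{eq:model}
\E\,Q(X_\rho+G_\rho+Z)\ge7a/32,\qquad\E\,Q(X_\mu+G_\mu+Z)^h\le(2\delta_2)^h .
\end{equation}

\smallskip\noindent{\em The direction $v$ must split.}
Put $q(t)=\E\,Q(t+G_\rho+Z)$. This is a nonnegative polynomial of degree at most $D$ with bounded coefficients. By \eqref{eq:holder}, Jensen's inequality and \eqref{eq:model},
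\[\E_\mu q(v\cdot x)\le2C_2\delta_2=a^2/32 .\]
Step 4 was passed, so $\E_\rho(v\cdot x)^{2D}\le C_1$. Hence there is a constant $R'$ such that the region $|v\cdot x|>R'$ contributes at most $a/32$ to $\E_\rho q(v\cdot x)$. The function $q\mathbf 1_{[-R',R']}$ has total variation at most a constant $C_3$. Since $v$ does not split and $\rho\le(2/a)\nu$,
\[\E_\rho q(v\cdot x)\le\frac a{32}+\frac2a\Big(\frac{a^2}{32}+C_3\beta\Big).\]
None of these constants depends on $\beta$, so for small $\beta$ the right side is at most $a/8$. This contradicts the first inequality in \eqref{eq:model}.
\end{proof}

\section{Discussion}
For functions of a bounded number of halfspaces under log-concave marginals, the error of an ERM oracle can be approached in polynomial time, even on poisoned data. The result has three limitations. The exponent of the running time comes from compactness arguments, and we have not estimated it. The output is a tree rather than a member of $\cH_k$. When instances are corrupted we use clean unlabeled data, whereas [ABL17] do not need it for their class. Removing the last assumption, and adding per-point certificates for subclasses that admit them, are natural next questions. We make no progress on arbitrary marginals.

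\appendix
\section{Supporting results in bounded dimension}
In a fixed dimension, well-positioned log-concave distributions have uniformly exponential tails. So every sequence of them has a subsequence that converges weakly, and in all moments, to a well-positioned log-concave distribution. The limit has a density. Weak convergence to a distribution with a density is uniform over convex sets [Rao62].

\begin{lemma}\label{lem:fool}
For every $k$ and $\xi>0$ there are $r$ and $\theta_0>0$ such that the following holds in every dimension. Suppose that $\mu$ is well-positioned and that $|(\kappa_j^\rho-\kappa_j^\mu)(w^j)|\le\theta_0$ for all $j\le r$ and all unit $w$. Then $|\rho(K)-\mu(K)|\le\xi$ for every intersection $K$ of $k$ halfspaces.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples $(\mu_t,\rho_t,K_t)$ with $r=t$ and $\theta_0=1/t$. Project onto the span of the normals of $K_t$. Pass to a subsequence on which the dimension is fixed and $\mu_t\to\mu$. In every direction, the moments of $\rho_t$ converge to those of $\mu$. These moments determine the law because its tails are exponential. By the Cram\'er--Wold theorem, $\rho_t\to\mu$ weakly. Both sequences converge uniformly over convex sets, which is a contradiction.
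\end{proof}

\begin{lemma}\label{lem:slab}
For every $k,R,\delta_1>0$ there is $\delta_0>0$ such that the following holds. Let $\mu$ be well-positioned in dimension at most $k$, and let $K$ be convex with $\mu(K)\le\delta_0$. Then there are a unit vector $w$ and an interval $J\subseteq[-R,R]$ such that $\mu(w\cdot x\in J)\le\delta_1$, and $w\cdot x\in J$ for all $x\in K$ with $|x|\le R$.
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\mu_t(K_t)\to0$. Replace $K_t$ by the closure of its intersection with the ball of radius $R$, which is nonempty. Along a subsequence, $\mu_t\to\mu$, and $K_t$ converges in Hausdorff distance to a compact convex set $K$. We have $\mu(K_t)\to0$, and every compact subset of the interior of $K$ eventually lies in $K_t$. So $\mu(K)=0$.

Thus either $K$ lies in a hyperplane, or a hyperplane separates its interior from the interior of the support of $\mu$. In both cases $K\subseteq\{x:w\cdot x\in J_0\}$ for a unit vector $w$ and a compact interval $J_0$ with $\mu(w\cdot x\in J_0)=0$. A slightly larger interval, intersected with $[-R,R]$, works for all large $t$. This is a contradiction.
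\end{proof}

\begin{lemma}\label{lem:poly}
For every $R,\delta_2>0$ and $h\ge1$ there are $\delta_1>0$ and a finite family of nonnegative polynomials, of degree at most some $D$, with the following property. If $\mu$ is well-positioned on $\R$ and the interval $J\subseteq[-R,R]$ has $\mu(J)\le\delta_1$, then some $Q$ in the family satisfies $Q\ge1$ on $J$ and $\|Q\|_{L^h(\mu)}\le\delta_2$.
\end{lemma}
\begin{proof}
Round the endpoints of $J$ outward to multiples of $\delta_1$. Let $\phi$ equal $1$ on the resulting interval and fall linearly to $0$ within distance $\delta_1$. Only finitely many $\phi$ arise. By Fact \ref{fact}(a), the support of $\phi$ has mass at most $7\delta_1$.

Choose $c>0$ so that $\|e^{c|t|}\|_{L^{2h}(\mu)}\le2$ for all well-positioned $\mu$. Polynomials are dense among the compactly supported continuous functions in the sup norm weighted by $e^{-c|t|}$ (Bernstein's approximation problem; see [Lub07]). So for every $\xi>0$ there is a polynomial $P$ with $|P-\phi|\le\xi e^{c|t|}$ on $\R$.

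Put $Q=4P^2$. If $\xi e^{cR}\le1/2$, then $Q\ge1$ on $J$. Moreover $\|Q\|_{L^h(\mu)}\le4\big((7\delta_1)^{1/(2h)}+2\xi\big)^2$, which is at most $\delta_2$ when $\delta_1$ and $\xi$ are small.
\end{proof}

\end{document}
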